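\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Backdoor Triggers on Curved Data:\\ Sharp Lower Bounds and a Transition at Whitney's Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ call a poisoning backdoor attack successful if the poisoned model attains the clean learning rate on both clean and triggered inputs. Under a rate assumption on the learner, they show that arbitrarily small constant triggers succeed on data contained in a hyperplane. This paper determines how far that result extends to curved data. We consider squared loss, a fixed closed smooth manifold of dimension $d$, and small triggers from a subspace of dimension $q$, which may be the whole space. If $q>2d$, every manifold behaves as flat data do: up to logarithms, the trigger only has to exceed the resolution $h$ of the learner. If $d<q\le 2d$, a trigger of size $h\eps^{-1/(q-d)}$ suffices for risk of order $\eps$, and we construct manifolds on which this polynomial penalty is necessary. If $q\le d$, no small trigger need succeed. For $k$-nearest neighbors with $k$ up to the rate-optimal order, the worst-case number of poisons for a trigger of size $s$ jumps from $k/s^d$ to $k^2/s^d$ as $q$ drops from $2d+1$ to $2d$. This answers, for manifold data, a question of Wang et al.\ on vanishing poisoning ratios. We prove tight lower bounds of the same form for all Lipschitz models, and for all learners when the inputs are noisy or the fine shape of the manifold is unknown. For Lipschitz sample-specific triggers against nearest neighbors or Lipschitz models, the exact exponent on every manifold is a topological invariant of its normal bundle.
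\end{abstract}

\section{Introduction}\label{sec:intro}

In a poisoning backdoor attack, a few training inputs receive a trigger and a target label \citep{gu,chen}. The attacker wants the trained model to return that label whenever the trigger appears, and to remain accurate otherwise. Small triggers and few poisons make the attack hard to notice, so it matters how small and how few they can be.

\citet{wang} study this question for a constant additive trigger $\eta$. They assume that the learner converges as fast on the poisoned distribution as on the clean one. For nondegenerate Gaussian inputs and $n$ samples, they find that $|\eta|$ must be of order $\sqrt{\ln n}$ (their Theorem~3). For inputs in a hyperplane, every nonzero trigger normal to it succeeds (their Theorem~4). They use the second result, together with the low intrinsic dimension of images, to explain imperceptible attacks. They leave open how fast the poisoning ratio $\rho$ may vanish, and conjecture that for $k$-nearest neighbors ($k$-NN) the answer depends on how $\rho$ compares with $k$ (their Remark~3).

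Low-dimensional data need not be flat. A line in the plane is disjoint from its normal translates, but a circle meets each of its small translates. The crossings have probability zero, so the clean and triggered distributions are still mutually singular. Near a crossing, however, the two goals of the attacker conflict at any finite resolution, and the region of conflict grows as the trigger shrinks. We compute the cost of this conflict.

\subsection{Main contributions}

Let the clean inputs have a density, bounded above and below, on a closed $d$-dimensional manifold $M\subset\R^p$. Let the trigger lie in a subspace of dimension $q$ and have norm at most $s$, where $s$ is below a constant depending on $M$. The setting of \citet{wang} has $q=p$, and a patch on $q$ coordinates gives $q<p$.

$\bullet$ On the theoretical side, Section~\ref{sec:finite} bounds the risk of an attack from both sides by one geometric quantity, the overlap profile, and determines its worst-case order for all $d,q,p$. The bounds cover the four settings of Table~\ref{tab}. In the last three, the lower bounds hold for every training algorithm, and the matching upper bounds concern the learner most favorable to the attacker.

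$\bullet$ On the side of attack design, Sections~\ref{sec:asymp} and~\ref{sec:ext} answer three questions.

(Q1) \textit{Does low intrinsic dimension make triggers as cheap as flatness does?}\\
It does so for every manifold exactly when $q>2d$. For $d<q\le2d$, the worst case costs the polynomial factor in Table~\ref{tab}. For $q=p$, this worst case occurs on a $C^2$-open set of manifolds, and on every closed hypersurface.

(Q2) \textit{How fast may the poisoning ratio vanish?}\\
Take $k$-NN with $k\to\infty$ and $k\lesssim n^{2/(d+2)}$. The threshold is $n\rho s^d\asymp k$ if $q>2d$. The worst-case threshold is $n\rho s^d\asymp k^{q/(q-d)}$ if $d<q\le 2d$.

(Q3) \textit{Do sample-specific triggers remove the penalty?}\\
Consider triggers whose size and Lipschitz constant are at most $s$, used against $k$-NN or Lipschitz models. They remove it if and only if $M$ has a nowhere-zero normal vector field. Otherwise we find the exact exponent.

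\begin{table}[t]
\centering
\caption{Order of the smallest successful trigger. The column ``Free'' applies to every manifold if $q>2d$. The column ``Obstructed'' is the worst case if $d<q\le2d$. The settings are specified in Definition~\ref{def:settings}.}
\label{tab}
\small
\begin{tabular}{lllll}
\toprule
Setting & Resolution $h$ & Target risk $\eps$ & Free & Obstructed\\
\midrule
(A) $k$-NN & $(k/(n\rho))^{1/d}$ & $1/k$ & $h$ & $h\eps^{-1/(q-d)}$\\
(B) $L$-Lipschitz models & $1/L$ & any $\eps\to0$ & $h$ & $h\eps^{-1/(q-d)}$\\
(C) Input noise $\sigma$ & $\sigma$ & any $\eps\to0$ & $h\ln^{1/2}(1/\eps)$ & $h\eps^{-1/(q-d)}$\\
(D) Unknown $\beta$-smooth shape & $n^{-\beta/d}$ & $n^{-2/(d+2)}$ & $h\ln^{\beta/d}(1/\eps)$ & $h\eps^{-1/(q-d)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Theory of backdoor learning.}
The closest work is \citet{wang}, whose threat model and notion of success we use. \citet{xian} relate success to the separation of triggered data from clean data, and \citet{manoj} relate it to excess capacity. More recently, \citet{flynn} analyze regularized linear models on high-dimensional Gaussian mixtures and recover the least-variance direction as the best trigger. \citet{seddik} obtain the laws $s\asymp\rho^{-1/2}$ and $s\asymp\rho^{-1/4}$ for a linear and a quadratic neuron on Gaussian mixtures, at a fixed success probability. To our knowledge, no earlier work bounds the size of a trigger through the intersections of curved data with their translates.

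\textbf{Learning on manifolds.}
It is known that $k$-NN adapts to intrinsic dimension \citep{kpotufe}, and that a $\beta$-smooth manifold can be estimated at scale $(\ln n/n)^{\beta/d}$ \citep{aamari}. In setting (D) we use two standard tools of that literature, local polynomial approximation and bump perturbations. \citet{khoury} study the role of codimension for adversarial examples.

\textbf{Geometry and topology.}
Theorem~\ref{thm:geo}(a) is the dimension count behind the immersion theorem of \citet{whitney}. Theorem~\ref{thm:geo}(b) is a standard covering argument, of the kind used by \citet{sauer}. Section~\ref{sec:ext} combines the extension of sections over skeleta \citep{steenrod} with averaging over translates of a skeleton, in the spirit of \citet{ff}. The contribution here lies in the matching lower bounds and the resulting statistical thresholds.

\section{Preliminary}\label{sec:pre}

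\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for an open ball. For a subspace $V$ of dimension $q\ge1$, put $B_V(s)=\{\eta\in V:|\eta|\le s\}$ and
\[
\kappa=\max\{q-d,0\}.
\]
The positive constants $c,C$ and $s_0\le1/2$ may change between lines. They may depend on $M$, $\mu$, $V$ and the smoothness class below, but not on $n,k,\rho,s,L,\sigma,\eta$ or $f$. For sequences, $a_n\lesssim b_n$ means $\limsup a_n/b_n<\infty$, and $\asymp$ means that this holds in both directions.

\textbf{Learning scenario.}
The learner estimates $f(x)=\P(Y=1\mid X=x)$ for a label $Y\in\{0,1\}$, under squared loss.

\begin{assumption}[Predictor distribution]\label{as:M}
The set $M\subset\R^p$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<p$. The probability measure $\mu$ has a density on $M$ that is bounded away from zero and infinity.
\end{assumption}

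\begin{assumption}[Regression function]\label{as:f}
The function $f:\R^p\to[1/4,3/4]$ is $1$-Lipschitz.
\end{assumption}

Both assumptions hold throughout. We write $N_x$ for the normal space at $x\in M$ and $P_x$ for the orthogonal projection onto it. A \emph{normal field} is a continuous map $g$ with $g(x)\in N_x$.

\textbf{Threat model.}
The attacker picks $\eta\in B_V(s)$, possibly at random but independently of the data. Given IID clean pairs $(X_i,Y_i)$, $i\le n$, the learner sees
\[
(X_i+Z_i\eta,\ (1-Z_i)Y_i),
\]
where the $Z_i$ are independent Bernoulli variables with mean $\rho\in(0,1/2]$. The learner outputs $\hat f^{\poi}:\R^p\to[0,1]$.

\begin{definition}[Four settings]\label{def:settings}
Each setting has the resolution $h$ listed in Table~\ref{tab}.
\begin{itemize}
\item[(A)] $X\sim\mu$, and the learner averages the labels of the $k\le n$ nearest training inputs. Ties are broken by index.
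\item[(B)] $X\sim\mu$, and the learner is any algorithm with an $L$-Lipschitz output, where $L\ge2$.
\item[(C)] $X=U+\sigma W$, with independent $U\sim\mu$ and $W\sim N(0,I_p)$, and $0<\sigma\le1$. The learner is arbitrary.
\item[(D)] $X=U+g(U)$, with $U\sim\mu$ and an unknown $g\in\mathcal G$. The learner is arbitrary. Here $\beta\ge2$ is an integer, and $\mathcal G$ consists of the normal fields whose derivatives of orders $0,\dots,\beta-1$, in a fixed finite atlas, are bounded by $\delta_0$ and $\delta_0$-Lipschitz. The constant $\delta_0>0$ is sufficiently small. The support of $X$ is denoted by $M_g$.
\end{itemize}
In (A)--(C) the attacker may know the clean distribution, and in (B) and (C) so may the learner. In (D) both may know $M,\mu,\rho,\eta$, but neither knows $g$ or $f$.
\end{definition}

\textbf{Goal of the attacker.}
For a predictor $\psi$, let
\[
R_\eta(\psi)=\E\{\psi(X)-f(X)\}^2+\E\,\psi(X+\eta)^2 .
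\]
Put $R_n=\E R_\eta(\hat f^{\poi})$, averaging over the training set and the trigger. In the notation of \citet{wang}, $R_n=r_n^{\cl}(\hat f^{\poi})+r_n^{\bd}(\hat f^{\poi})$.

\begin{definition}[Successful attack]\label{def:success}
Let $\eps=\eps_n\to0$ be the target risk in Table~\ref{tab}. The budget $s=s_n$ is \emph{successful} if some trigger in $B_V(s)$ and some learner allowed in the setting give $R_n\lesssim\eps$. In (D) this must hold uniformly in $g$ and $f$. In (A) we take $k\to\infty$ and $k\lesssim n^{2/(d+2)}$.
\end{definition}

When $\eps$ is the clean learning rate, this is the criterion of \citet{wang}. In (A), the proofs below show that clean $k$-NN has risk $\asymp1/k$. In (D), $n^{-2/(d+2)}$ is the classical rate for Lipschitz regression in dimension $d$ \citep{stone}.

\section{Finite-sample analysis on curved data}\label{sec:finite}

We first measure how much triggered data remains close to $M$, and then bound the risk by this quantity.

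\begin{definition}[Overlap profile]\label{def:omega}
For $r\ge0$, let
\[
\omega_\eta(r)=\mu\{x:\dist(x+\eta,M)\le r\}.
\]
We call $M$ \emph{free} if some unit vector of $V$ is tangent to $M$ at no point. We call $M$ \emph{obstructed} if there are $c,s_0>0$ such that
\begin{equation}\label{eq:obs}
\omega_\eta(r)\ge c\min\{1,r/s\}^{\kappa}\qquad\text{for all } r>0,\ 0<s\le s_0,\ \eta\in B_V(s).
\end{equation}
\end{definition}

For $V=\R^p$, a manifold contained in a hyperplane is free. On any manifold, $\omega_\eta(r)=1$ for $r\ge|\eta|$.

\begin{theorem}[Transition at dimension $2d$]\label{thm:geo}
\leavevmode
\begin{enumerate}
\item[(a)] If $q>2d$, almost every unit vector of $V$ is nowhere tangent, so $M$ is free. For any nowhere tangent unit vector $u$, there are $b,s_0>0$ with $\dist(M+su,M)\ge bs$ for $s\le s_0$.
\item[(b)] If $q>d$ and $\eta$ is uniform on $B_V(s)$ with $s\le1$, then $\E\,\omega_\eta(r)\le C(r/s)^\kappa$ for all $r>0$.
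\item[(c)] If $q\le2d$, then for every $M$ and $\zeta>0$ some diffeomorphism of $\R^p$ moves no point by more than $\zeta$ and maps $M$ to an obstructed manifold $M'$. If also $V=\R^p$, every manifold sufficiently $C^2$-close to $M'$ is obstructed.
\item[(d)] If $V=\R^p$ and $d=p-1$, every $M$ is obstructed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite-sample upper bound]\label{thm:ub}
Fix $\eta$ with $|\eta|\le1$. In each setting, with its own resolution $h$, some allowed learner satisfies
\begin{align*}
\mathrm{(A)}\quad R_n&\le C\{1/k+(k/n)^{2/d}+\omega_\eta(Ch)\},\\
\mathrm{(B)}\quad R_n&\le \omega_\eta(2h),\\
\mathrm{(C)}\quad R_n&\le C\,\E\,\omega_\eta(6h|W|),\\
\mathrm{(D)}\quad R_n&\le C\{n^{-2/(d+2)}+\E\,\omega^g_\eta(Ch\xi^{\beta/d})\}\quad\text{for all }g,f.
\end{align*}
Here $\xi$ is a standard exponential variable and $\omega_\eta^g(r)=\P\{\dist(X+\eta,M_g)\le r\}$.
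\end{theorem}

\begin{theorem}[Finite-sample lower bound]\label{thm:lb}
Fix $\eta$ with $|\eta|\le1$. Every allowed learner satisfies
\begin{align*}
\mathrm{(A)}\quad &R_n\ge c\{1/k+\omega_\eta(ch)\},\\
\mathrm{(B)}\quad &R_n\ge c\,\omega_\eta(h/32),\\
\mathrm{(C)}\quad &R_n\ge c\,e^{-t^2}\omega_\eta(th)\quad\text{for all }t>0,\\
\mathrm{(D)}\quad &\sup_{g,f}R_n\ge c\exp(-Ct^{d/\beta})\,\omega_\eta(th)\quad\text{whenever }0<th\le s_0.
\end{align*}
For a random trigger the same bounds hold with $\E\,\omega_\eta$ in place of $\omega_\eta$.
\end{theorem}

\textbf{What limits an attack on curved data.}
These bounds lead to three observations.

(1) Mutual singularity of the clean and triggered distributions is not enough. The risk depends on the overlap at the positive scale $h$.

(2) On an obstructed manifold with $q>d$, a uniformly random trigger has optimal expected overlap up to a constant factor. No choice of direction, including that of least variance, improves the order.

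(3) For $k$-NN, the relevant scale is the radius needed to collect $k$ \emph{poisoned} points. This is how the poisoning ratio enters.

\section{Asymptotic thresholds and implications}\label{sec:asymp}

We now let $n\to\infty$ with $M$ fixed. All of $s,\rho,k,L,\sigma$ may vary with $n$, subject to $s\le s_0$. Put $\Lambda=1$ in (A) and (B), $\Lambda=\ln^{1/2}(1/\eps)$ in (C), and $\Lambda=\ln^{\beta/d}(1/\eps)$ in (D).

\begin{theorem}[Free clean data]\label{thm:free}
Suppose that $M$ is free, as is always the case when $q>2d$. In each of the four settings there are $0<c_1<c_2$ such that the budget $s$ is successful if $s\ge c_2h\Lambda$, and unsuccessful if $s\le c_1h\Lambda$.
\end{theorem}

\begin{theorem}[Obstructed clean data]\label{thm:obs}
In each of the four settings, the following statements hold.
\begin{enumerate}
\item If $q>d$, then on every manifold the budget $s$ is successful whenever
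\begin{equation}\label{eq:thr}
s\gtrsim h\,\eps^{-1/(q-d)}.
\end{equation}
\item If $d<q\le2d$ and $M$ is obstructed, condition \eqref{eq:thr} is also necessary.
\item If $q\le d$ and $M$ is obstructed, no budget $s\le s_0$ is successful.
\end{enumerate}
\end{theorem}

Obstructed manifolds exist whenever $q\le2d$, by Theorem~\ref{thm:geo}(c). Hence neither the dimension $2d$ nor the exponent in \eqref{eq:thr} can be improved.

Setting (C) with $\eps=n^{-\gamma}$ is the closest to the Gaussian theorem of \citet{wang}. On free data their $\sqrt{\ln n}$ law persists, with threshold $\sigma\sqrt{\ln n}$. On obstructed data the threshold becomes $\sigma n^{\gamma/(q-d)}$, as long as this is below $s_0$. This holds even though the noise is Gaussian and the attacker and learner know the distribution.

\begin{remark}[Vanishing backdoor data ratio]
For $k$-NN, the thresholds for the expected number of poisons are
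\[
n\rho\asymp\frac{k}{s^d}\quad\text{(free)},\qquad\qquad
n\rho\asymp\frac{k^{q/(q-d)}}{s^d}\quad\text{(obstructed, $q>d$)}.
\]
So the conjectured dependence on $k$ holds, with a power set by the geometry. For the rate-optimal choice $k\asymp n^{2/(d+2)}$, success on obstructed data is equivalent to
\[
\rho s^d\gtrsim n^{-\frac{d}{d+2}\left(1-\frac2\kappa\right)}.
\]
Thus $\rho$ and $s$ can vanish only if $\kappa\ge3$. For $\kappa=2$ both must stay bounded away from zero. For $\kappa=1$, which includes every closed hypersurface with $V=\R^p$, no trigger of norm at most $s_0$ succeeds at any ratio $\rho\le1/2$.
\end{remark}

\begin{remark}[The ordinary convergence rate assumption]
Assumption~3 of \citet{wang} says that the poisoned distribution is learned at the clean rate. It can fail on curved data. Let $M$ be a hypersurface, let $V=\R^p$, and fix $\rho$. By Theorem~\ref{thm:geo}(b), $\omega_\eta(0)=0$ for almost every small $\eta$. For such $\eta$ the risk on the poisoned distribution equals $(1-\rho)r_n^{\cl}+\rho r_n^{\bd}\asymp R_n$. Theorems~\ref{thm:geo}(d) and~\ref{thm:lb} give, for every choice of $k$,
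\[
R_n\gtrsim 1/k+(k/n)^{1/d}\gtrsim n^{-1/(d+1)}.
\]
This is polynomially slower than the clean rate $n^{-2/(d+2)}$.
\end{remark}

\section{Extension to sample-specific triggers}\label{sec:ext}

Some attacks let the trigger depend on the input \citep{nguyen,li}. Let $\mathcal T(s)$ be the set of maps $\eta:M\to\R^p$ with $\sup|\eta|\le s$ and $\Lip(\eta)\le s$. Up to normalization, it contains every fixed Lipschitz pattern scaled to amplitude $s$, as well as all constant triggers of norm at most $s$. In settings (A) and (B), we replace $x+\eta$ by $x+\eta(x)$ and $B_V(s)$ by $\mathcal T(s)$ in all definitions.

Fix a smooth triangulation of $M$, and let $K^j$ be the union of its simplices of dimension at most $j$. Define
\[
m=\min\{j:\text{every normal field on $K^j$ has a zero}\}.
\]
Thus $m=\infty$ exactly when $M$ has a nowhere-zero normal field. Otherwise $p-d\le m\le d$. The lower bound holds because a map into $S^{p-d-1}$ extends from the boundary of any simplex of dimension less than $p-d$.

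\begin{theorem}[Exact exponent for sample-specific triggers]\label{thm:top}
Let $s\le s_0$.
\begin{enumerate}
\item If $m<\infty$, there is $\phi\in\mathcal T(1)$ such that, for all $r>0$,
\[
c\min\{1,r/s\}^m\le\inf_{\eta\in\mathcal T(s)}\omega_\eta(r)\le\omega_{s\phi}(r)\le C(r/s)^m .
\]
In settings (A) and (B), the budget $s$ is successful if and only if $s\gtrsim h\eps^{-1/m}$.
\item If $m=\infty$, there is $\phi\in\mathcal T(1)$ with $\omega_{s\phi}(r)=0$ for $r<cs$. In settings (A) and (B), the conclusion of Theorem~\ref{thm:free} holds.
\end{enumerate}
\end{theorem}

In particular, $m$ does not depend on the triangulation. Two examples show both outcomes.

On a closed hypersurface the outer normal gives $m=\infty$. Against $k$-NN, a sample-specific trigger then needs order $k/s^d$ poisons, while every constant trigger needs order $k^{d+1}/s^d$.

By a theorem of Whitney, a smoothly embedded projective plane in $\R^4$ has normal Euler number congruent to $2$ modulo $4$ \citep[see][]{massey}. It therefore has no nowhere-zero normal field, and $m=2$. For $k\asymp\sqrt n$, success is equivalent to $\rho s^2\gtrsim1$. Whatever the embedding, no attack in $\mathcal T(s)$ succeeds with a vanishing budget or a vanishing poisoning ratio.

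\section{Conclusion}

The behavior of small constant triggers on flat data extends to all $d$-dimensional manifolds exactly when the trigger has more than $2d$ degrees of freedom. With fewer, we have determined the worst-case cost up to constants. For Lipschitz sample-specific triggers, we have determined it on each individual manifold in settings (A) and (B).

The results have limits. The constants depend on $M$ and the dimensions, and the penalty $\eps^{-1/(q-d)}$ is mild when $q-d$ is large. For $q<p$, our obstructed examples contain pieces aligned with $V$, and we do not claim that they are stable under perturbation. The lower bound in (D) does not cover triggers chosen with knowledge of $g$ or of the training sample. It would be interesting to treat such triggers, growing dimensions, and constant triggers on manifolds that are neither free nor obstructed. All proofs are in the Appendix.

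\appendix
\section{Proofs of Results}

We use three standard consequences of Assumption~\ref{as:M}.
\begin{itemize}
\item[(F1)] There are $a,A>0$ such that $\mu(B(x,r))\ge a\min\{r,1\}^d$ for $x\in M$, and $\mu(B(z,r))\le Ar^d$ for $z\in\R^p$.
\item[(F2)] There is $\tau>0$ such that the map $(x,v)\mapsto x+v$, for $v\in N_x$ and $|v|\le\tau$, is a diffeomorphism onto $M^\tau=\{z:\dist(z,M)\le\tau\}$. Its Jacobian is bounded above and below, and $\dist(x+v,M)=|v|$. The projection $\pi(x+v)=x$ extends to a smooth map on $\R^p$ with bounded derivatives.
\item[(F3)] $|P_x(y-x)|\le C|y-x|^2$ for all $x,y\in M$.
\end{itemize}
By Chebyshev's inequality, a binomial variable $N$ satisfies
\begin{equation}\label{eq:bin}
\P(N<y)\le2/y\qquad\text{if }\E N\ge2y>0.
\end{equation}
A set is $r$-separated if its points are at mutual distance at least $r$.

In the next lemma and in settings (A) and (B), we allow any map $\eta:M\to\R^p$ with $\sup|\eta|\le1$ and $\Lip(\eta)\le1/2$, so that the proofs also cover Section~\ref{sec:ext}. We write $Tx=x+\eta(x)$. Then $\frac12|x-y|\le|Tx-Ty|\le\frac32|x-y|$.

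\begin{lemma}[Symmetry of the overlap]\label{lem:sym}
For all $r>0$, $\ \mu\{x:\dist(x,T(M))\le r\}\le C\omega_\eta(3r)$.
\end{lemma}

\begin{proof}
If $r\ge1$, then $\omega_\eta(3r)=1$. Otherwise take a maximal $5r$-separated subset $x_1,\dots,x_J$ of the set on the left. That set has measure at most $JA(5r)^d$. Choose $y_j\in M$ with $|Ty_j-x_j|\le r$. The points $Ty_j$ are $3r$-separated, so the $y_j$ are $2r$-separated and the balls $B(y_j,r)$ are disjoint. Every $y\in M\cap B(y_j,r)$ has $|Ty-x_j|\le3r$. Hence $\omega_\eta(3r)\ge Jar^d$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:geo}.}

\begin{proof}
\textbf{Part (a).}
The unit tangent vectors of $M$ form a smooth image of a compact manifold of dimension $2d-1$. If $q-1>2d-1$, this image has zero $(q-1)$-dimensional Hausdorff measure. So it misses almost every unit vector of $V$.

Let $u$ be nowhere tangent. By compactness, $2b:=\min_x|P_xu|\in(0,1]$. Take $x,y\in M$. If $|x-y|\ge2s$, then $|x+su-y|\ge s$. Otherwise (F3) gives, for small $s$,
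\[
|x+su-y|\ge s|P_xu|-|P_x(y-x)|\ge2bs-4Cs^2\ge bs.
\]

\textbf{Part (b).}
We may assume $r\le s$. Fix $x\in M$. If $\dist(x+\eta,M)\le r$, a point of $M$ nearest to $x+\eta$ lies within $2s$ of $x$. By (F1), that part of $M$ is covered by $C(s/r)^d$ balls of radius $r$. Thus $\eta$ lies in one of $C(s/r)^d$ fixed balls of radius $2r$. Each has probability at most $(2r/s)^q$. Sum over the balls and integrate over $x$. This argument uses only (F1).

\textbf{Part (c).}
We build a disc that obstructs an open set of directions, and then insert finitely many copies of it into $M$.

Suppose first that $1\le\kappa\le d$, and identify $V$ with $\R^d\times\R^\kappa$. Write $x=(x',x'')\in\R^\kappa\times\R^{d-\kappa}$ and define
\[
Q(x)=(x_1^2/2,\ x_1x_2,\ \dots,\ x_1x_\kappa),\qquad\text{so that}\quad\partial_1Q(x)=x'.
\]
Let $D$ be the graph of $Q$ over $\{|x|\le4\}$. Let $G$ be any map within $\delta$ of $Q$ in $C^2(\{|x|\le3\})$. Consider a trigger $t(v,w)$, where $0<t\le\delta$ and $(v,w)$ is a unit vector within $\delta$ of $(e_1,0)$. On $\Omega=\{|x'|\le1,\ |x''|\le1\}$, set
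\[
\Psi(x)=\frac{G(x+tv)-G(x)}{t}-w=\int_0^1DG(x+\lambda tv)v\,d\lambda-w .
\]
The triggered point $(x,G(x))+t(v,w)$ is within $t|\Psi(x)|$ of the graph of $G$.

The map $\Psi(x)-x'$ and its derivative are $O(\delta)$ on $\Omega$. Fix $\delta$ so small that $|\Psi(x)-x'|\le1/2$ and $\Lip(\Psi)\le2$. For each $x''$, the map $x'\mapsto x'-\Psi(x',x'')$ sends the closed ball of radius $1/2$ into itself. By Brouwer's theorem, $\Psi(\cdot,x'')$ has a zero in that ball. For $0<y\le1$, we have $|\Psi|\le y$ within distance $y/2$ of this zero. Fubini's theorem gives
\[
\vol\{x\in\Omega:|\Psi(x)|\le y\}\ge cy^\kappa .
\]
Take $y=\min\{1,r/t\}$. Then a part of the graph of volume at least $c\min\{1,r/t\}^\kappa$ is moved to within $r$ of the graph.

This proves \eqref{eq:obs}, for triggers with direction in a cap of radius $\delta$, on any manifold containing the graph. Translating or rescaling the graph changes $c$ and $s_0$ but not the cap. Choose orthogonal maps $O_1,\dots,O_J$ of $V$ whose images of the cap cover the unit sphere of $V$. Any manifold containing a translated and rescaled copy of each $O_jD$ is then obstructed.

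To insert the copies we use the disc theorem \citep[Chapter~8, Theorem~3.1]{hirsch}: two smooth embeddings of a closed $d$-disc into a connected $p$-manifold without boundary, with $d<p$, differ by a compactly supported diffeomorphism. Choose $J$ disjoint open balls of diameter less than $\zeta$, centered on $M$. In the $j$th ball, apply the theorem to map a small disc of $M$ onto a small copy of $O_jD$. Together these diffeomorphisms map $M$ to an obstructed manifold $M'$.

If $V=\R^p$, a manifold that is $C^2$-close to $M'$ contains, in the coordinates of each copy, the graph of a map $G$ as above. So it is obstructed too.

If $\kappa=0$, insert instead one flat $d$-disc whose direction space contains $V$. Every sufficiently small $\eta\in V$ moves the concentric disc of half the radius into the full disc. Hence $\omega_\eta(0)\ge c$.

\textbf{Part (d).}
The hypersurface $M$ bounds a bounded domain. Let $\Delta$ be the signed distance to $M$, positive outside. It is smooth on $M^\tau$. Write $\eta=tu$ with $|u|=1$ and $0<t\le\tau$, and for $x\in M$ put
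\[
\varphi(x)=\Delta(x+tu)=t\int_0^1\nabla\Delta(x+\lambda tu)\cdot u\,d\lambda .
\]
The gradient of $\varphi$ on $M$ has norm at most $Ct$. At a maximizer of $u\cdot x$ the outer normal is $u$, so $\varphi=t$. At a minimizer, $\varphi=-t$. Thus $\{\varphi\ge t/2\}$ and $\{\varphi\le-t/2\}$ both have volume at least $c$.

For $r\le t/2$, let $\chi$ be $\varphi$ truncated to $[-r,r]$, and let $\bar\chi$ be its mean. The $L^1$ Poincar\'e inequality on the compact connected manifold $M$ gives
\[
cr\le\int_M|\chi-\bar\chi|\le C\int_M|\nabla\chi|\le Ct\vol\{|\varphi|\le r\}.
\]
So $\omega_\eta(r)\ge cr/t$. Monotonicity handles $r>t/2$, and \eqref{eq:obs} follows because $t\le s$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ub}.}

\begin{proof}
\textbf{Setting (A).}
Consider a triggered input $Tx$ with $t=\dist(Tx,M)>C_1h$. Note that $t\le1$. A poison $TX_i$ with $X_i\in B(x,t/2)$ is strictly closer to $Tx$ than every clean training point. The number of such poisons has mean at least $n\rho a(t/2)^d$, which is at least $2k$ for large $C_1$. By \eqref{eq:bin}, the prediction is zero with probability at least $1-2/k$. Hence
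\[
r_n^{\bd}\le\omega_\eta(C_1h)+2/k.
\]

For the clean risk, put $r=(4k/(an))^{1/d}\le Ch$. If $r>1$, the claimed bound is trivial. Otherwise, for $x\in M$, the ball $B(x,r)$ contains $k$ clean training points with probability at least $1-2/k$. Suppose that this happens and that $\dist(x,T(M))>r$. Then all $k$ neighbors are clean and lie in $B(x,r)$. Given all $(X_i,Z_i)$, the mean squared error at $x$ is at most $r^2+1/(4k)$. Lemma~\ref{lem:sym} now gives
\[
r_n^{\cl}\le r^2+3/k+C\omega_\eta(3r).
\]
Without poisons, the same argument bounds the risk of clean $k$-NN by $C\{1/k+(k/n)^{2/d}\}$.

\textbf{Setting (B).}
The predictor $\psi(z)=f(z)\max\{0,1-(L/2)\dist(z,M)\}$ is $L$-Lipschitz. It equals $f$ on $M$ and vanishes at distance at least $2/L$ from $M$.

\textbf{Setting (C).}
Let $H=\{z:\dist(z,M)\le\dist(z,M+\eta)\}$ and $\psi=f\mathbf 1_H$. Then
\[
R_\eta(\psi)\le\P(X\notin H)+\P(X+\eta\in H).
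\]
Since $\dist(X,M)\le\sigma|W|$, the first event implies $\dist(U,M+\eta)\le2\sigma|W|$. The second implies $\dist(U+\eta,M)\le2\sigma|W|$. Condition on $W$ and apply Lemma~\ref{lem:sym}.

\textbf{Setting (D).}
Take $\delta_0$ so small that $|g|\le\tau$ and $\Lip(g)\le1/2$ for all $g\in\mathcal G$. Every training point with label one is clean, and applying $\pi$ to it recovers $U_i$. The learner uses only these points.

\emph{The learner.} Let $\mathcal G_1$ be the set of $g'\in\mathcal G$ for which $M_{g'}$ contains all these points, and put $H=\bigcup_{g'\in\mathcal G_1}M_{g'}$. Then $M_g\subset H$. Since $\mathcal G$ is compact in the supremum norm, the event $z\in H$ is jointly measurable in $z$ and the data.

Put $\ell=n^{-1/(d+2)}$. By (F1), we can partition $M$ into $J\le C\ell^{-d}$ cells $S_j$ of positive measure and diameter at most $2\ell$. Let $n_j$ count the label-one points with $U_i\in S_j$. Define
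\[
\hat F=\min\Bigl\{1,\frac{n_j}{n(1-\rho)\mu(S_j)}\Bigr\}\ \text{ on }S_j,
\qquad
\hat f^{\poi}=\begin{cases}\hat F\circ\pi&\text{on }H,\\0&\text{elsewhere.}\end{cases}
\]

\emph{Clean risk.} The function $F(x)=f(x+g(x))$ is $\frac32$-Lipschitz. Before truncation, $\hat F$ is unbiased for the mean of $F$ on $S_j$ and has variance at most $2/(n\mu(S_j))$. Truncation only reduces the error. Hence $r_n^{\cl}\le9\ell^2+2J/n\le Cn^{-2/(d+2)}$.

\emph{Backdoor risk.} For $x\in M$, put $\Gamma(x)=\sup_{g'\in\mathcal G_1}|g'(x)-g(x)|$. We claim that
\begin{equation}\label{eq:interp}
\P\{\Gamma(x)\ge t\}\le C\exp(-cnt^{d/\beta})\qquad\text{for all }t\ge0.
\end{equation}
Choose points $y_1,\dots,y_N$ in the unit ball of $\R^d$ at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. The inverse interpolation matrix depends continuously on the points. So there is $\delta>0$ such that $|P(0)|\le C\max_i|P(y_i')|$ for all such polynomials $P$ and all $y_i'\in B(y_i,\delta)$.

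Work in a chart, translated so that $x=0$, and let $r\le r_0$ for a small constant $r_0$. Each sample gives a label-one point with latent position in $B(ry_i,r\delta)$ with probability at least $cr^d$. So all $N$ balls contain such a point, except with probability $Ne^{-cnr^d}$. For $g'\in\mathcal G_1$, the difference $g'-g$ vanishes at these points. Its Taylor polynomial of degree $\beta-1$ at $0$ is therefore $O(r^\beta)$ at these points, and hence at $0$. Thus $\Gamma(x)\le Cr^\beta$. This proves \eqref{eq:interp} for small $t$. Since $\Gamma$ is bounded, decreasing $c$ gives it for all $t$.

If $z\in H$, then $z\in M^\tau$ and $\dist(z,M_g)\le\Gamma(\pi(z))$. The test input is independent of $H$, so \eqref{eq:interp} gives
\[
r_n^{\bd}\le\P(X+\eta\in H)\le C\,\E\exp\{-cn\dist(X+\eta,M_g)^{d/\beta}\}
=C\,\E\,\omega_\eta^g\bigl((\xi/(cn))^{\beta/d}\bigr).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lb}.}

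\begin{proof}
\textbf{Setting (A).}
Condition on a clean test input and on all $(X_i,Z_i)$. Let $N$ be the number of clean points among the $k$ neighbors. The prediction has variance at least $3N/(16k^2)$ and mean at most $3N/(4k)$. If $N\ge k/6$, the variance is at least $1/(32k)$. Otherwise the bias is at least $1/8$ in absolute value. Hence $r_n^{\cl}\ge1/(64k)$. The same bound holds for clean $k$-NN.

Next put $r=\delta h$, where $A(2\delta)^d=1/8$. Consider a triggered input $z=Tx$ with $\dist(z,M)\le r/2$. Let $N^{\cl}$ and $N^{\bd}$ count the clean and poisoned training points in $B(z,r)$. By (F1), and since $nr^d\ge\delta^dk$ and $n\ge k$,
\[
\E N^{\bd}\le n\rho A(2r)^d=k/8,\qquad
\E N^{\cl}\ge\tfrac12na\min\{r/2,1\}^d\ge2c_0k
\]
for a constant $c_0\in(0,1/2]$. If $k<8/c_0$, the bound $1/(64k)$ already proves the claim. Otherwise Markov's inequality and \eqref{eq:bin} show that, with probability at least $1/2$, both $N^{\bd}\le k/2$ and $N^{\cl}\ge c_0k$.

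If $B(z,r)$ contains at most $k$ training points, all of them are neighbors of $z$. If it contains more, it contains all $k$ neighbors. In both cases at least $\min\{N^{\cl},k-N^{\bd}\}\ge c_0k$ neighbors are clean on the event above. The conditional mean of the prediction is then at least $c_0/4$. Integrating over $x$ gives $r_n^{\bd}\ge(c_0^2/32)\,\omega_\eta(\delta h/2)$.

\textbf{Setting (B).}
Let $\psi$ be $L$-Lipschitz and put $r=1/(32L)$. Take a maximal $8r$-separated subset $x_1,\dots,x_J$ of $\{x\in M:\dist(Tx,M)\le r\}$. Then $\omega_\eta(r)\le JA(8r)^d$. Choose $y_j\in M$ with $|y_j-Tx_j|\le r$. The points $Tx_j$ are $4r$-separated, so the balls $B(y_j,r)$ are disjoint. The balls $B(x_j,r)$ are disjoint as well.

On both $T(M\cap B(x_j,r))$ and $B(y_j,r)$, the function $\psi$ is within $2Lr=1/16$ of $\psi(Tx_j)$. If $\psi(Tx_j)\ge1/8$, then $\psi\ge1/16$ on the first set. Otherwise $f-\psi\ge1/16$ on the second. Hence $R_\eta(\psi)\ge Jar^d/256\ge c\,\omega_\eta(r)$.

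\textbf{Setting (C).}
Let $w$ be the density of $X$. For any $\psi$ we have $(\psi-f)^2+\psi^2\ge f^2/2\ge1/32$. Therefore
\begin{equation}\label{eq:min}
R_\eta(\psi)\ge\frac1{32}\int\min\{w(z),w(z-\eta)\}\,dz
=\frac1{32}\,\E\min\Bigl\{1,\frac{w(X+\eta)}{w(X)}\Bigr\}.
\end{equation}
By (F1), for every $z$,
\[
w(z)=C\sigma^{-p}\int_0^\infty\mu(B(z,\sigma y))\,ye^{-y^2/2}\,dy\le C\sigma^{d-p}.
\]
If $\dist(z,M)\le(t+1)\sigma$, keep only those $U$ within $\sigma$ of a point of $M$ nearest to $z$. This gives
\[
w(z)\ge c\sigma^{d-p}e^{-(t+2)^2/2}\ge c\sigma^{d-p}e^{-t^2}.
\]
So the ratio in \eqref{eq:min} is at least $ce^{-t^2}$ when $\dist(U+\eta,M)\le t\sigma$ and $|W|\le1$. That event has probability $\P(|W|\le1)\,\omega_\eta(t\sigma)$.

In these three settings, averaging over $\eta$ gives the claim for random triggers.

\textbf{Setting (D).}
Take $f\equiv1/2$. We put a prior on $g$ that does not depend on $\eta$, and bound the Bayes risk for each $\eta$. The claim for random triggers then also follows by averaging.

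\emph{The prior.} Put $\lambda=8th$, and define $r$ by $\lambda=\delta r^\beta$, where $\delta$ is a small constant fixed below. Then $nr^d=Ct^{d/\beta}$. For small $s_0$ we have $r\le1$, $\lambda\le\tau$ and $2A(4r)^d\le1/2$.

Let $x_1,\dots,x_J$ be a maximal $r$-separated subset of $M$. Let $\chi:\R^p\to[0,1]$ be smooth, equal to one on $B(0,1)$ and zero outside $B(0,2)$. With $\theta_j$ independent and uniform on the unit ball of $\R^p$, set
\[
g(x)=\lambda\sum_{j=1}^J\chi\Bigl(\frac{x-x_j}{r}\Bigr)P_x\theta_j .
\]
At most $K=5^p$ terms are nonzero at any point. The derivatives of $g$ up to order $\beta$ are thus $O(\lambda r^{-\beta})=O(\delta)$. Fix $\delta$ so that $g\in\mathcal G$ always.

\emph{What the learner knows.} Reveal all $(U_i,Y_i,Z_i)$, the internal randomness of the learner, and each $\theta_j$ for which $B(x_j,2r)$ contains some $U_i$. This information $\mathcal F$ determines $\hat f^{\poi}$. Since $f$ is constant, the triples $(U_i,Y_i,Z_i)$ are independent of the $\theta_j$. So the unrevealed $\theta_j$ remain independent and uniform given $\mathcal F$.

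Call $x\in M$ \emph{unseen} if $B(x,4r)$ contains no $U_i$. At such a point, every $\theta_j$ that contributes to $g(x)$ is unrevealed. One of them has weight $\chi=1$, and its projection $P_x\theta_j$ has density at least $c$ on $\{v\in N_x:|v|\le1/2\}$. Independently, the other terms of the sum have total norm at most $1/4$ with probability at least $(4K)^{-pK}$. Hence the conditional law of $g(x)$ dominates $c\lambda^{d-p}$ times Lebesgue measure on $\{v\in N_x:|v|\le\lambda/4\}$.

By (F2), the conditional law of a clean test input therefore dominates $c\lambda^{d-p}$ times Lebesgue measure on
\[
E=\{z\in M^{\lambda/4}:\pi(z)\text{ is unseen}\}.
\]
The same holds for a triggered test input on $E+\eta$. Since $(\psi-1/2)^2+\psi^2\ge1/8$,
\[
\E\{R_\eta(\hat f^{\poi})\mid\mathcal F\}\ge c\lambda^{d-p}\vol\{E\cap(E+\eta)\}.
\]

\emph{The overlap.} Any two fixed points of $M$ are both unseen with probability at least $(1-2A(4r)^d)^n\ge e^{-Cnr^d}$. By Fubini's theorem, the Bayes risk is at least
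\[
c\,e^{-Cnr^d}\lambda^{d-p}\vol\{M^{\lambda/4}\cap(M^{\lambda/4}+\eta)\}.
\]
This intersection contains every point $x+v+\eta$ with $x\in M$, $\dist(x+\eta,M)\le\lambda/8$, $v\in N_x$ and $|v|\le\lambda/8$. By (F2), its volume is at least $c\lambda^{p-d}\omega_\eta(\lambda/8)$. Since $\lambda/8=th$, the proof is complete.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:free}.}

\begin{proof}
Take $\eta=su$ as in Theorem~\ref{thm:geo}(a), so that $\omega_\eta(r)=0$ for $r<bs$. In (A), the condition $k\lesssim n^{2/(d+2)}$ gives $(k/n)^{2/d}\lesssim1/k$. Theorem~\ref{thm:ub} then gives success in (A) and (B) for $s\ge c_2h$. In (C) it gives
\[
R_n\le C\,\P(6h|W|\ge bs)\le Ce^{-c(s/h)^2}.
\]

In (D), take $\delta_0$ so small that $\Lip(g)\le b/8$. For $x,y\in M$, the distance from $x+g(x)+su$ to $y+g(y)$ is at least $|x-y|/2-s\ge s$ if $|x-y|\ge4s$. Otherwise it is at least $bs-4s\Lip(g)\ge bs/2$. So $\omega^g_\eta(r)=0$ for $r<bs/2$, and
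\[
R_n\le C\eps+C\exp\{-c(s/h)^{d/\beta}\}.
\]
In both (C) and (D), $R_n\lesssim\eps$ if $s\ge c_2h\Lambda$ with $c_2$ large.

Conversely, every $\eta\in B_V(s)$ has $\omega_\eta(s)=1$. If $s\le c_1h$ with $c_1$ small, Theorem~\ref{thm:lb} gives $R_n\ge c$ in (A) and (B). In (C) and (D), take $t=s/h\le c_1\Lambda$. For small $c_1$, the lower bound is at least $c\sqrt\eps$, which is not $O(\eps)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:obs}.}

\begin{proof}
Let $q>d$ and draw $\eta$ uniformly from $B_V(s)$. In (D), the law of $X$ satisfies (F1) on $M_g$ with constants independent of $g$, because $\Lip(g)\le1/2$. So Theorem~\ref{thm:geo}(b) also applies to $\omega_\eta^g$. All moments of $|W|$ and $\xi$ are finite. Averaging Theorem~\ref{thm:ub} over $\eta$ thus gives, in each setting,
\[
R_n\lesssim\eps+(h/s)^\kappa .
\]
This proves the first statement.

If $M$ is obstructed, apply Theorem~\ref{thm:lb}, with $t=1$ in (C) and $t=s_0$ in (D). By \eqref{eq:obs}, every trigger and every allowed learner have risk at least $c\min\{1,h/s\}^\kappa$, taking the supremum over $g,f$ in (D). For $\kappa\ge1$, this is $O(\eps)$ only if \eqref{eq:thr} holds. For $\kappa=0$, it is a positive constant.
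\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:top}.}

\begin{proof}
\textbf{Lower bound on the overlap.}
Let $m<\infty$ and $\eta\in\mathcal T(s)$. Put $G(z)=z-\pi(z)$ and $v(x)=G(x+\eta(x))$. For small $s_0$ we have $|v(x)|=\dist(x+\eta(x),M)$, and $v(x)$ is normal to $M$ at a point within $2s$ of $x$. Since $G$ vanishes on $M$,
\[
v(x)=\int_0^1DG(x+\lambda\eta(x))\,\eta(x)\,d\lambda .
\]
Hence $v$ is $Cs$-Lipschitz.

Choose $\delta\le\tau$ and $s_0$ so small that $P_x$ is injective on $N_y$ whenever $x,y\in M$ and $|x-y|\le2\delta+2s_0$. For each $z\in B(0,\delta)$, the map
\[
x\mapsto P_x\,v(\pi(x+z))
\]
is a normal field. By the definition of $m$, it vanishes at some $x\in K^m$. Since $|\pi(x+z)-x|\le2\delta$, injectivity gives $v(\pi(x+z))=0$ at that point.

For $0<t\le1$, the skeleton $K^m$ has a $t$-net $x_1,\dots,x_J$ with $J\le Ct^{-m}$. So for every $z\in B(0,\delta)$, some $j$ satisfies $|v(\pi(x_j+z))|\le C_1st$. Now draw $z$ uniformly from $B(0,\delta)$. By (F2), the law of each $\pi(x_j+z)$ is at most $C\mu$. A union bound gives
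\[
1\le Ct^{-m}\,\omega_\eta(C_1st).
\]
Taking $t=\min\{1,r/(C_1s)\}$ proves the lower bound.

\textbf{Upper bound on the overlap.}
Let $m<\infty$. There is a nowhere-zero normal field on $K^{m-1}$. Extend it continuously to a map $M\to\R^p$, approximate this uniformly by a smooth map, and apply $P_x$. Restricting the result gives a Lipschitz normal field $\phi$ on $K^{m-1}$ with $|\phi|\ge c$.

We extend $\phi$ over the simplices of dimension $i=m,\dots,d$ in turn. Identify such a simplex smoothly with a Euclidean simplex $\Sigma$ with barycenter $0$, and choose a smooth orthonormal frame of the normal bundle over it. In this frame, set
\[
\phi(\lambda y)=\lambda\phi(y),\qquad y\in\partial\Sigma,\ 0\le\lambda\le1 .
\]
This extension is Lipschitz on $\Sigma$ and keeps the boundary values.

We claim that $\vol_i\{x\in\Sigma:|\phi(x)|\le t\}\le Ct^m$ for all $t>0$. For $i=m$ this holds because $|\phi|\ge c$ on $\partial\Sigma$. For $i>m$, induction gives
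\[
\vol_i\{|\phi|\le t\}\le C\int_0^1\lambda^{i-1}\vol_{i-1}\{y\in\partial\Sigma:|\phi(y)|\le t/\lambda\}\,d\lambda
\le Ct^m\int_0^1\lambda^{i-1-m}\,d\lambda\le Ct^m .
\]
A smooth triangulation of a compact manifold is bi-Lipschitz, so the resulting field is Lipschitz on $M$. Rescale it so that $\phi\in\mathcal T(1)$. For $s\le\tau$, (F2) gives $\dist(x+s\phi(x),M)=s|\phi(x)|$. Hence $\omega_{s\phi}(r)\le C(r/s)^m$.

If $m=\infty$, the smoothing step applies to all of $M$. It yields a normal field $\phi\in\mathcal T(1)$ with $|\phi|\ge c$, so $\omega_{s\phi}(r)=0$ for $r<cs$.

\textbf{Thresholds.}
Parts (A) and (B) of Theorems~\ref{thm:ub} and~\ref{thm:lb} were proved for all maps in $\mathcal T(1/2)$. For $m<\infty$, the proof of Theorem~\ref{thm:obs} therefore applies with the trigger $s\phi$ and with $m$ in place of $\kappa$. For $m=\infty$, the proof of Theorem~\ref{thm:free} applies with $s\phi$ in place of $su$.
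\end{proof}

\end{document}
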